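# An Obstruction to Unconditional Convergence of Iterative Methods for Generalized Equilibrium Problems, Fixed Point Problems and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

We ask whether strong convergence to a common solution can be sharpened to unconditional convergence of the series of increments. In an infinite-dimensional Hilbert space it cannot, for any deterministic method that uses finitely many of the nonexpansive mappings for each iterate. If such a method solves every consistent problem, then on some problem with a unique solution a linear functional has infinite total variation along its iterates. The same holds for a single inverse-strongly monotone variational inequality when the iterates depend continuously on the mapping. The proof rests on a lower bound of order $\sqrt{\log N}/\log\log N$ for following $N$ nested polytopes. Conversely, in a separable space, given a bound on the distance to the solution set $\Gamma$, unconditional convergence to a point of $\Gamma+\delta(\Gamma-\Gamma)$ is attainable for every $\delta>0$.

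## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $\Phi:C\times C\to\mathbb R$ and $\Psi,A:C\to H$, the generalized equilibrium problem and the variational inequality have the solution sets

$$
\begin{aligned}
\Omega&=\{u\in C:\Phi(u,v)+\langle\Psi u,v-u\rangle\ge0,\ \forall v\in C\},\\
\mathrm{VI}(A,C)&=\{u\in C:\langle Au,v-u\rangle\ge0,\ \forall v\in C\}.
\end{aligned}\tag{1.1}
$$

Given also nonexpansive mappings $T_k:C\to C$ with fixed point sets $F(T_k)$, one seeks a point of

$$\Gamma=\bigcap_{k=1}^\infty F(T_k)\cap\Omega\cap\mathrm{VI}(A,C).\tag{1.2}$$

In 2007, S. Takahashi and W. Takahashi [1] treated an equilibrium problem and one nonexpansive mapping by the viscosity method, and Yao et al. [2] allowed infinitely many mappings. In 2009, Liu et al. [3] studied the scheme

$$
\begin{gathered}
\Phi(u_n,v)+\langle\Psi x_n,v-u_n\rangle+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\forall v\in C,\\
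x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nP_C(u_n-\lambda_nAu_n),
\end{gathered}\tag{1.3}
$$

where $f$ is a contraction and $S_n$ is built from $T_1,\dots,T_n$. For inverse-strongly monotone $\Psi$ and $A$, and under standard conditions on $\Phi$ and the parameters, they proved strong convergence to a point of $\Gamma$ whenever $\Gamma\ne\emptyset$.

These schemes were designed to improve weak convergence to strong convergence, and it is natural to ask how much further one can go. In finite dimensions the next step is finite length, $\sum\|x_{n+1}-x_n\|<\infty$ (see, e.g., [4]). In infinite dimensions this is easily seen to be out of reach (Remark 3.6). There remains the *weak length*

$$L(\{x_n\})=\sup_{\|u\|\le1}\sum_n|\langle u,x_{n+1}-x_n\rangle|.\tag{1.4}$$

It is finite exactly when $\sum(x_{n+1}-x_n)$ converges unconditionally. In finite dimensions, this is equivalent to finite length.

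A particular method may fail to have finite length. Bolte and Pauwels [5], for example, give a Tikhonov path of infinite length in the plane. In finite dimensions, however, a change of method removes the difficulty. Choosing points successively from nested convex sets is a case of the chasing problem of Friedman and Linial [6], and Bubeck et al. [7] showed that Steiner points solve it with finite length. Recent developments are in [8, 9]. These works measure movement in a norm that is known in advance. In (1.4), the functional is chosen after the path.

In this paper we show that, in infinite dimensions, a change of method does not help. Theorem 3.1 gives an unbounded lower bound on the weak length needed to follow nested polytopes in the unit ball. Theorem 3.2 deduces that no deterministic method solving all consistent problems always has finite weak length, provided each iterate depends on finitely many $T_k$, or continuously on $A$. Theorem 3.3 shows that, for separable $H$ and a known bound on the distance to $\Gamma$, the obstruction disappears after an arbitrarily small relative enlargement of $\Gamma$.

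## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. A mapping $A$ is $\varrho$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\varrho\|Ax-Ay\|^2$ for all $x,y$. The usual conditions on $\Phi$ are:

(a1) $\Phi(u,u)=0$;

(a2) $\Phi(u,v)+\Phi(v,u)\le0$;

(a3) $\limsup_{t\downarrow0}\Phi(tw+(1-t)u,v)\le\Phi(u,v)$;

(a4) $\Phi(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [3, 10]). *Assume (a1)–(a4). For $r>0$ and $x\in H$, exactly one point $u=J_rx\in C$ satisfies $\Phi(u,v)+r^{-1}\langle v-u,u-x\rangle\ge0$ for all $v\in C$. If $\Psi$ and $A$ are inverse-strongly monotone with constants $\phi$ and $\varrho$, then $J_\phi(I-\phi\Psi)$ and $P_C(I-\varrho A)$ are nonexpansive, with fixed point sets $\Omega$ and $\mathrm{VI}(A,C)$.*

**Lemma 2.2** (see [11, Chapter V]). *For a sequence in $H$, the following are equivalent: $\sum(x_{n+1}-x_n)$ converges unconditionally; $\sum|\langle u,x_{n+1}-x_n\rangle|<\infty$ for each $u\in H$; and $L(\{x_n\})<\infty$.*

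**Lemma 2.3.** *Let $d_t$ be some of the increments of a finite sequence of weak length $L$. Let $\{u_\iota\}$ be a finite family with $\sum_\iota\|u_\iota\|^2\le1$. Then, for any indices $\iota(t)$,*

$$\sum_t|\langle u_{\iota(t)},d_t\rangle|\le L.\tag{2.1}$$

*Proof.* Put $u=\sum\varepsilon_\iota u_\iota$, with independent uniform signs. Since $u_\iota=\mathbb E[\varepsilon_\iota u]$, the left side is at most $\mathbb E\sum_t|\langle u,d_t\rangle|\le L\,\mathbb E\|u\|\le L$. □

The next lemma is the standard example of three mutually unbiased real bases.

**Lemma 2.4.** *If $D$ is a power of $4$, then $\mathbb R^D$ has orthonormal bases $\{e_i\},\{h_i\},\{w_i\}$ such that any two vectors from different bases have inner product $\pm D^{-1/2}$, and $\langle e_i,h_j\rangle=\langle e_j,h_i\rangle$.*

*Proof.* For $D=4$, take the standard basis, the rows of the normalized symmetric Walsh–Hadamard matrix, and $w_i=\frac12(1,1,1,1)-e_i$. In general, take tensor powers. □

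A *selection rule* assigns to each finite chain $K_0\supset\dots\supset K_t$ of nonempty polytopes a point $x_t\in K_t$. Thus $x_t$ may depend on all the sets seen so far, but not on later ones.

A *method* assigns a sequence $\{x_n\}\subset H$ to each problem in a given class. We consider two kinds.

(M1) The data are $T_1,T_2,\dots$. For each problem and each $n$ there is $k$ such that all problems with the same $T_1,\dots,T_k$ have the same $x_n$.

(M2) The datum is $A$, and each $x_n$ depends continuously on $A$ with respect to uniform convergence on $C$.

Condition (M1) allows complete knowledge of finitely many mappings, their number being chosen adaptively. It places no restriction on memory or on auxiliary computations.

## 3. Main Results

We begin with the finite-dimensional estimate on which the obstruction rests.

**Theorem 3.1.** *Let $m\ge2$ be a power of $2$, and put*

$$r=1+\log_2m,\qquad D=64m^{14},\qquad N=(m+2)D^{mr}.$$

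*There is a polytope $K_0$ in the unit ball of $\mathbb R^N$ with the following property. For every selection rule there is a chain $K_0\supset\dots\supset K_\tau$, with $1\le\tau\le N$ and $K_\tau$ a singleton, on which*

$$L(x_0,\dots,x_\tau)\ge\frac{\sqrt m}{50}.\tag{3.1}$$

*Consequently, for all sufficiently large $N$, the same statement holds with the lower bound $c_0\sqrt{\log N}/\log\log N$, where $c_0>0$ is an absolute constant.*

The classical lower bound for chasing discloses the coordinates of a vertex of a cube one at a time (see [6, 7]). This forces only a constant weak length. We superpose $m^2$ cubes so that the same few functionals detect the movement in all of them. Later cubes then disturb the constraints that come from earlier ones. We cancel each disturbance by a vector whose effect on every other cube is small in the $\ell_1$ sense, and we absorb what remains in nonnegative slack coordinates.

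*Proof.* After a dilation, it suffices to work in the ball of radius $\sqrt{17m^3}$ and to force $L\ge m^2/12$, because $12\sqrt{17}<50$.

*Step 1: orthonormal systems.* Let $X$ be the tensor product of $mr$ copies of $\mathbb R^D$. The copies are indexed by *positions* $(l,j)$, with $1\le l\le m$ and $1\le j\le r$, and $l$ is called the *level*. Fix a family $\mathcal S$ of $m$ distinct nonempty subsets of $\{1,\dots,r\}$. A *stage* is a pair $\nu=(k,c)$ with $1\le k\le m$ and $c\in\mathcal S$. There are $m^2$ stages.

Let $I_k$ be the set of maps from the positions of level at least $k$ into $\{1,\dots,D\}$, and put $N_k=|I_k|$. An *outcome* $\omega$ consists of an element $p\in I_1$ and of signs $\sigma_{\nu,i}$, one for each stage $\nu=(k,c)$ and each $i\in I_k$.

Fix an outcome. For $\nu=(k,c)$ and $i\in I_k$, define elementary tensors $b_{k,i}$ and $a_{\nu,i}$ by the following table of their factors at the position $(l,j)$. The subscripts $p$ and $i$ in the table stand for $p(l,j)$ and $i(l,j)$.

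| | $l<k$ | $l=k,\ j\in c$ | $l=k,\ j\notin c$ | $l>k$ |
|---|---|---|---|---|
| $b_{k,i}$ | $e_p$ | $h_i$ | $h_i$ | $h_i$ |
| $a_{\nu,i}$ | $w_p$ | $h_i$ | $e_i$ | $e_i$ |

For fixed $\nu$, both families are orthonormal, and they depend only on the values of $p$ at levels below $k$. The $b_{k,i}$ are the familiar Walsh wave packets.

Put $\mathbf e_p=\bigotimes e_{p(l,j)}$ and $\mathbf w_p=\bigotimes w_{p(l,j)}$. Let $X_k=\operatorname{span}\{b_{k,i}:i\in I_k\}$ for $k\le m$, and let $X_{m+1}=\mathbb R\mathbf e_p$. Thus $X_k$ consists of the tensors having the factor $e_p$ at every position of level below $k$, and $X_{k+1}\subset X_k$. Write $\Pi_k$ for the orthogonal projection onto $X_k$.

*Step 2: the cubes and their correction.* Define

$$
s_{k,c}=N_k^{-1/2}\sum_{i\in I_k}\sigma_{(k,c),i}\,b_{k,i},\qquad
y_c=\sum_{k=1}^m(I-\Pi_{k+1})s_{k,c}.\tag{3.2}
$$

Each $s_{k,c}$ is a unit vector. The summands of $y_c$ lie in the mutually orthogonal spaces $X_k\ominus X_{k+1}$, so $\|y_c\|^2\le m$. For $\nu=(k,c)$ we have

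$$\Pi_ky_c=s_\nu+q_\nu,\qquad q_\nu=\Pi_{k+1}(y_c-s_\nu),\qquad\|q_\nu\|\le2\sqrt m.\tag{3.3}$$

Set

$$z_\nu=\sum_{i\in I_k}\langle q_\nu,b_{k,i}\rangle a_{\nu,i},\qquad z=\sum_\nu z_\nu.\tag{3.4}$$

Then $\|z_\nu\|\le2\sqrt m$. Since $q_\nu\in X_{k+1}$, the sum defining $z_\nu$ factors at every position of level at most $k$. By Lemma 2.4,

$$\sum_i\langle e_p,h_i\rangle h_i=e_p,\qquad\sum_i\langle e_p,h_i\rangle e_i=h_p.$$

Hence $z_\nu$ has the factor $w_p$ at all positions of level below $k$. At $(k,j)$ it has the factor $e_p$ if $j\in c$, and the factor $h_p$ if $j\notin c$.

For distinct stages $\nu,\nu'$, there is therefore a position at which $z_\nu$ and $z_{\nu'}$ have factors from different bases. If their levels differ, any position of the smaller level will do. If the levels agree, take $j$ in the symmetric difference of the two subsets. Thus $|\langle z_\nu,z_{\nu'}\rangle|\le4mD^{-1/2}$, and for every set $\mathcal N$ of stages,

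$$\Big\|\sum_{\nu\in\mathcal N}z_\nu\Big\|^2\le4m\big(m^2+m^4D^{-1/2}\big)\le8m^3.\tag{3.5}$$

We claim also that, for $\nu=(k,c)\ne\nu'=(k',c')$,

$$\sum_{i\in I_k}|\langle z_{\nu'},a_{\nu,i}\rangle|\le\sqrt{N_k/D}\,\|z_{\nu'}\|.\tag{3.6}$$

Suppose first that $k'<k$. At the position $(k',1)$, every $a_{\nu,i}$ has the factor $w_p$, while $z_{\nu'}$ has $e_p$ or $h_p$. The projection of $z_{\nu'}$ onto the span of the $a_{\nu,i}$ thus has norm at most $D^{-1/2}\|z_{\nu'}\|$, and Cauchy–Schwarz gives (3.6).

If $k'>k$, choose $j\in c'$. If $k'=k$, choose $j\in c\,\triangle\,c'$. In both cases, the factors of $z_{\nu'}$ and $a_{\nu,i}$ at $(k',j)$ belong to the same basis. The inner product therefore vanishes unless $i(k',j)=p(k',j)$. Only $N_k/D$ indices remain, and the inequalities of Cauchy–Schwarz and Bessel give (3.6).

Put $v_{\nu,i}=\langle z-z_\nu,a_{\nu,i}\rangle$. From (3.2)–(3.4),

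$$\langle y_c,b_{k,i}\rangle-\langle z,a_{\nu,i}\rangle=N_k^{-1/2}\sigma_{\nu,i}-v_{\nu,i}.\tag{3.7}$$

From (3.5), (3.6) and $\sqrt D=8m^7$,

$$
\sum_iv_{\nu,i}^2\le8m^3,\qquad
\sum_i|v_{\nu,i}|\le2m^{5/2}\sqrt{N_k/D}\le\frac{\sqrt{N_k}}{4m^4}.\tag{3.8}
$$

All these relations hold for every outcome.

*Step 3: the vertices.* Fix a partition of each $I_k$ into cells of size $m^4$, and let $g(i)$ be the cell containing $i$. Put $\mu_{\nu,g}=\max_{i\in g}|v_{\nu,i}|$. Let $Y$ be a Euclidean space with an orthonormal basis $\{\eta_{\nu,g}\}$, and define

$$
\xi(\omega)=\Big(-z,\ (\sqrt m\,y_c)_{c\in\mathcal S},\ \frac1m\sum_{\nu,g}\mu_{\nu,g}\eta_{\nu,g}\Big)\in X\oplus X^{\mathcal S}\oplus Y.\tag{3.9}
$$

This space has dimension at most $(m+2)N_1=N$. By (3.5) and (3.8),

$$\|\xi(\omega)\|^2\le8m^3+m^3+8m^3=17m^3.$$

*Step 4: a random chain.* Choose $\omega$ uniformly and disclose it in rounds. For $k=1,\dots,m$, go through the stages $\nu=(k,c)$ in a fixed order. Each stage consists of $N_k/2$ *test rounds*. In a test round, an index $i\in I_k$ is drawn uniformly among those not yet used in this stage, independently of $\omega$, and $\sigma_{\nu,i}$ is disclosed. After all stages of level $k$, one further round discloses the values of $p$ at level $k$. A last round discloses all remaining signs. There are $\tau\le N$ rounds in total.

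Let $\mathcal F_t$ be the information available after round $t$. Let $K_t$ be the convex hull of the points $\xi(\omega')$, where $\omega'$ ranges over the outcomes that agree with the values disclosed so far. These polytopes are nested, $K_0$ is not random, and $K_\tau$ is a singleton. The selected point $x_t\in K_t$ is $\mathcal F_t$-measurable. Put $d_t=x_t-x_{t-1}$.

For a test round $t$ with stage $\nu=(k,c)$, index $i$ and sign $\sigma=\sigma_{\nu,i}$, let

$$\theta_t=N_k^{-1/2}\Big(\sigma a_{\nu,i},\ \sigma m^{-1/2}b_{k,i}^{[c]},\ m\,\eta_{\nu,g(i)}\Big),\tag{3.10}$$

where $[c]$ means that the vector is placed in the copy of $X$ indexed by $c$. The vector $\theta_t$ is $\mathcal F_t$-measurable. For every $\omega'$ compatible with $\mathcal F_t$, (3.7) gives

$$\langle\theta_t,\xi(\omega')\rangle=\frac1{N_k}+\frac{\mu_{\nu,g(i)}(\omega')-\sigma v_{\nu,i}(\omega')}{\sqrt{N_k}}\ge\frac1{N_k}.$$

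By convexity,

$$\langle\theta_t,x_t\rangle\ge\frac1{N_k}.\tag{3.11}$$

Now let $\bar\theta_t=\mathbb E[\theta_t\mid\mathcal F_{t-1}]$. Its first two components vanish, because the new sign is uniform. The new index is uniform on a set of at least $N_k/2$ elements. So (3.8) gives, for every $\omega'$,

$$\langle\bar\theta_t,\xi(\omega')\rangle\le\frac{2m^4}{N_k^{3/2}}\sum_g\mu_{\nu,g}(\omega')\le\frac{2m^4}{N_k^{3/2}}\sum_i|v_{\nu,i}(\omega')|\le\frac1{2N_k}.$$

Hence $\mathbb E\langle\theta_t,x_{t-1}\rangle=\mathbb E\langle\bar\theta_t,x_{t-1}\rangle\le1/(2N_k)$. Together with (3.11), this yields $\mathbb E\langle\theta_t,d_t\rangle\ge1/(2N_k)$. Summing over all test rounds, we obtain

$$\mathbb E\sum_t\langle\theta_t,d_t\rangle\ge\frac{m^2}4.\tag{3.12}$$

*Step 5: comparison with the weak length.* Consider a test round of level $k$. Given $\mathcal F_t$, the vector $\mathbf w_p$ is uniformly distributed on $N_k$ orthonormal vectors. By Lemma 2.4, $a_{\nu,i}$ is a combination of these vectors with coefficients $\pm N_k^{-1/2}$. The same relation holds between $\mathbf e_p$ and $b_{k,i}$. Thus, for every $\mathcal F_t$-measurable $x\in X$,

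$$
\frac{|\langle a_{\nu,i},x\rangle|}{\sqrt{N_k}}\le\mathbb E\big[|\langle\mathbf w_p,x\rangle|\,\big|\,\mathcal F_t\big],\qquad
\frac{|\langle b_{k,i},x\rangle|}{\sqrt{N_k}}\le\mathbb E\big[|\langle\mathbf e_p,x\rangle|\,\big|\,\mathcal F_t\big].
$$

With $\mathbf w_p$ placed in the first summand of (3.9), it follows that

$$
\mathbb E\sum_t\langle\theta_t,d_t\rangle\le\mathbb E\sum_t\Big(|\langle\mathbf w_p,d_t\rangle|+|\langle m^{-1/2}\mathbf e_p^{[c]},d_t\rangle|+|\langle mN_k^{-1/2}\eta_{\nu,g(i)},d_t\rangle|\Big).\tag{3.13}
$$

In each of the three families

$$\{\mathbf w_p\},\qquad\{m^{-1/2}\mathbf e_p^{[c]}\}_{c\in\mathcal S},\qquad\{mN_k^{-1/2}\eta_{\nu,g}\}_{\nu,g},$$

the squared norms add up to $1$. For the last family, each stage has $N_k/m^4$ cells and so contributes $m^{-2}$. Applying Lemma 2.3 to each realization bounds (3.13) by $3\,\mathbb EL(x_0,\dots,x_\tau)$. By (3.12), some chain has $L\ge m^2/12$.

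Finally, $\log((m+2)D^{mr})$ is of order $m\log^2m$. For an arbitrary large $N$, take the largest admissible $m$ with $(m+2)D^{mr}\le N$. It is of order $\log N/(\log\log N)^2$, which gives the last assertion. □

We now pass to iterative methods. The argument lets a method settle on a provisional problem and then changes the problem. This kind of diagonalization is standard in computability theory. Neumann [12] related fixed point problems to the choice of a point from a convex set given by negative information.

**Theorem 3.2.** *Let $C$ be the closed unit ball of an infinite-dimensional Hilbert space, and let $\Phi=0$ and $\Psi=0$. Consider either*

(i) *a method satisfying (M1), for the problems with $A=0$ and $\Gamma\ne\emptyset$; or*

(ii) *a method satisfying (M2), for the problems with all $T_k=I$ and with $A$ $1$-inverse-strongly monotone.*

*Suppose that $\{x_n\}$ converges weakly to a point of $\Gamma$ on every problem of the class. Then there are a problem of the class with a unique solution and a vector $u\in H$ such that*

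$$\sum_{n=1}^\infty|\langle u,x_{n+1}-x_n\rangle|=\infty.\tag{3.14}$$

*In (i), all $T_k$ can be taken to be metric projections. In (ii), $A$ can be taken to be the gradient of a convex function.*

*Proof.* For each $l\ge1$, choose an instance of Theorem 3.1 whose lower bound is at least $l2^l$. Realize these instances in mutually orthogonal finite-dimensional subspaces $E_l$, with initial polytopes $Q_l$.

Let $K_1\supset K_2\supset\cdots$ be any nonempty compact convex subsets of $C$. We define problems $\mathcal P_j$ with solution sets $K_j$, using parameters that will be fixed inductively.

In case (i), the parameters are integers $0=k_0<k_1<\cdots$. The problem $\mathcal P_j$ has $T_k=P_{K_i}$ for $k_{i-1}<k\le k_i$ and $i<j$, and $T_k=P_{K_j}$ for $k>k_{j-1}$.

In case (ii), the parameters are $\varepsilon_1=1/2$ and $0<\varepsilon_{i+1}\le\varepsilon_i/2$. The problem $\mathcal P_j$ has

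$$A_j=\sum_{i\le j}\varepsilon_i(I-P_{K_i}).\tag{3.15}$$

This is a convex combination of firmly nonexpansive mappings and the zero mapping, so it is $1$-inverse-strongly monotone. It is the gradient of $\frac12\sum_{i\le j}\varepsilon_i\operatorname{dist}(\cdot,K_i)^2$, and hence $\mathrm{VI}(A_j,C)=K_j$.

Let $\zeta_j\in K_j$ be the weak limit of the method on $\mathcal P_j$. With $n_0=0$, take the least $n_j>n_{j-1}$ such that

$$\big\|P_{E_1\oplus\dots\oplus E_j}\big(x_{n_j}(\mathcal P_j)-\zeta_j\big)\big\|\le2^{-j}.$$

In case (i), let $k_j>k_{j-1}$ be the least integer such that the first $k_j$ mappings of $\mathcal P_j$ determine $x_{n_j}$. In case (ii), let $\varepsilon_{j+1}\le\varepsilon_j/2$ be the largest power of $1/2$ such that changing $A_j$ by at most $4\varepsilon_{j+1}$, uniformly on $C$, changes $x_{n_j}$ by at most $2^{-j}$. With these choices, $\zeta_j$ depends only on $K_1,\dots,K_j$.

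The whole chain defines a problem $\mathcal P$, by using all the blocks of projections in case (i) and the infinite sum in (3.15) in case (ii). Its solution set is $\bigcap_jK_j$. In case (ii), its mapping differs from $A_j$ by at most $2\sum_{i>j}\varepsilon_i\le4\varepsilon_{j+1}$ on $C$. So in both cases,

$$\big\|P_{E_l}\big(x_{n_j}(\mathcal P)-\zeta_j\big)\big\|\le2^{1-j}\qquad(j\ge l).\tag{3.16}$$

It remains to choose the chain. Start with the compact convex set $K_1=\sum_l2^{-l}Q_l\subset C$, and shrink its summands one after another. While the $l$th summand is being shrunk and the others are held fixed, the points $2^lP_{E_l}\zeta_j$ define a selection rule for chains starting at $Q_l$. By Theorem 3.1, we can shrink this summand to a point in finitely many steps so that the corresponding points $P_{E_l}\zeta_j$ have weak length at least $l$. All the indices involved satisfy $j\ge l$.

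For the resulting infinite chain, $\bigcap_jK_j$ is a singleton. Weak length does not increase under orthogonal projection or passage to a subsequence. Hence (3.16) gives

$$L(\{x_n(\mathcal P)\})\ge l-2\sum_{j\ge1}2^{1-j}=l-4$$

for every $l$. Lemma 2.2 now yields (3.14). □

The next theorem shows that the obstruction depends on requiring the limit to lie exactly in $\Gamma$. Its update is a parallel-cut ellipsoid step of the kind used by Fogel and Huang [13].

Let $H$ be separable, and let $\Phi,\Psi,A$ be as in Lemma 2.1. Put $G_1=J_\phi(I-\phi\Psi)$, $G_2=P_C(I-\varrho A)$ and $G_{k+2}=T_k$. Fix a dense sequence $\{c_j\}$ in $C$, a point $x_1\in H$, and numbers $R>0$ and $\delta\in(0,1]$. Define

$$
\begin{aligned}
C_n&=\{z\in C:\|z-x_1\|\le R,\ \|G_kc_j-z\|\le\|c_j-z\|\ \ (j,k\le n)\},\\
B_n&=C_n+\delta(C_n-C_n).
\end{aligned}
$$

Start with $M_1=I$. If $x_n\in B_n$, leave $x_n$ and $M_n$ unchanged. Otherwise, let $a$ be the unit vector in the direction of $P_{B_n}x_n-x_n$. Let $\alpha$ and $\beta$ be the minimum and maximum of $\langle a,z-x_n\rangle$ over $z\in C_n$, and put

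$$
\begin{gathered}
\mu=\frac{\alpha+\beta}2,\qquad t=\frac{\alpha\beta}{2\mu^2},\qquad g=\langle M_na,a\rangle,\\
x_{n+1}=x_n+\frac{t\mu}gM_na,\qquad M_{n+1}=M_n-\frac tg\langle M_na,\cdot\rangle M_na.
\end{gathered}\tag{3.17}
$$

**Theorem 3.3.** *In this setting, suppose that $\Gamma_R=\{z\in\Gamma:\|z-x_1\|\le R\}$ is nonempty. Then*

$$L(\{x_n\})\le\frac{2R}{\sqrt\delta},\tag{3.18}$$

*and $\{x_n\}$ converges strongly to a point of $\Gamma_R+\delta(\Gamma_R-\Gamma_R)$. In particular, the limit lies in $\Gamma$ if $\Gamma$ is a singleton or an affine subspace.*

*Proof.* The sets $C_n$ are nested, convex and weakly compact, and they contain $\Gamma_R$. If $z$ belongs to all of them, approximating $z$ by points $c_j$ gives $G_kz=z$ for every $k$. Hence $\bigcap_nC_n=\Gamma_R$.

Put $\epsilon_n=\operatorname{dist}(x_n,B_n)$, and consider a step with $\epsilon_n>0$. The characterization of the projection gives $\epsilon_n=\alpha-\delta(\beta-\alpha)$. Therefore

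$$\epsilon_n\le\alpha\le\beta\le\frac{2\alpha}\delta,\qquad\frac\delta4\le t\le\frac12.$$

With $\kappa=t/((1-t)g)$, we have $M_{n+1}^{-1}=M_n^{-1}+\kappa\langle a,\cdot\rangle a$. By induction, every $M_n$ is positive and invertible, and $M_n\le I$.

Fix $z\in\Gamma_R$ and set $\rho_n=\langle M_n^{-1}(z-x_n),z-x_n\rangle$. Completing the square gives

$$\rho_n+\kappa\big(\langle a,z-x_n\rangle-\alpha\big)\big(\langle a,z-x_n\rangle-\beta\big)=\rho_{n+1}+\kappa(\alpha\beta-t\mu^2).$$

The product on the left is nonpositive, and $\alpha\beta=2t\mu^2$. Thus

$$\rho_n-\rho_{n+1}\ge\frac{t^2\mu^2}g\ge\frac{\delta^2\epsilon_n^2}{16}.\tag{3.19}$$

For $u\in H$, (3.17) and (3.19) imply

$$\langle u,x_{n+1}-x_n\rangle^2=\frac{t\mu^2}g\langle(M_n-M_{n+1})u,u\rangle\le\frac4\delta(\rho_n-\rho_{n+1})\langle(M_n-M_{n+1})u,u\rangle.$$

Both differences on the right telescope, with sums at most $R^2$ and $\|u\|^2$. Taking square roots and applying Cauchy–Schwarz proves (3.18).

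By Lemma 2.2, $x_n$ converges strongly to some $x$. By (3.19), $\epsilon_n\to0$, so $x\in B_n$ for all $n$. Write $x=y_n+\delta(y_n'-y_n'')$ with $y_n,y_n',y_n''\in C_n$. Along a subsequence, these three points converge weakly to points of $\Gamma_R$. This gives the assertion. □

Theorems 3.1 and 3.2 have the following consequences.

**Corollary 3.4.** *Let $C$ be the closed unit ball of an infinite-dimensional Hilbert space, and let $\Phi,\Psi,A$ vanish. Fix $x_1$, $f$ and any parameters admitted in [3, Theorem 3.1]. There is a family of metric projections with a unique common fixed point for which (1.3) converges strongly, but $\sum(x_{n+1}-x_n)$ does not converge unconditionally.*

*Proof.* The scheme satisfies (M1), and it converges strongly by [3]. Apply Theorem 3.2(i) and Lemma 2.2. □

**Corollary 3.5.** *For large $N$, consider chains with at most $N$ rounds in the unit ball of $\mathbb R^N$. For every selection rule there is a norm in which its worst-case total movement is at least $c_0\sqrt{\log N}/\log\log N$, while another rule always moves at most $4$.*

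*Proof.* Let $u$ be a unit vector attaining the weak length in Theorem 3.1, and use the norm $|\langle u,x\rangle|+\|x\|/N$. A rule that minimizes $\langle u,\cdot\rangle$ over $K_t$ makes this functional monotone along its path. Each of the two terms of the norm then contributes at most $2$. □

*Remark 3.6.* Weak length cannot be replaced by length in Theorem 3.3, even for problems with a unique solution. In the unit ball $C$ of $\ell_2$, let $T_k$ be the projection onto $\{x\in C:x(k)=z(k)\}$. Take any method satisfying (M1) that converges strongly on these problems. Give $z$ the nonzero coordinates $1/(2j)$, $j=1,2,\dots$, one at a time. After the $j$th, wait for an iterate within $2^{-j}$ of the provisional solution, and place the next coordinate beyond the earlier ones and beyond the mappings that determine this iterate. The final $z$ lies in $C$, and the path has infinite length because $\sum1/j=\infty$.

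*Remark 3.7.* The scope of the results is as follows.

(1) Theorem 3.2 covers every deterministic method of the two stated kinds, so no such modification of the schemes in [1–3] can both solve all consistent problems and always converge unconditionally.

(2) The bad problem in Theorem 3.2 has a unique solution, yet Theorem 3.3 handles such problems. There is no conflict: the infinite variation is forced by the requirement that the same method also solve the provisional problems, which have many solutions.

(3) Theorem 3.3 is an existence result, and no efficiency is claimed for (3.17). Theorem 3.1 is a lower bound, and we do not determine the exact order of growth in $N$.
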